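# The Price of Markovian Policies for Cumulative Prospect Theory in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We quantify the Cumulative Prospect Theory (CPT) value lost in a finite-horizon Markov decision process when the policy sees only the current state and time. Rewards are nonnegative, the utility is of order $x^\alpha$, and the probability weight is of order $p^\gamma$ with $\gamma<1$, as in the Tversky–Kahneman model. For linear or exponential utility, nothing is lost without weighting. With weighting, we show that the worst-case ratio between the history-dependent and Markovian optima at horizon $H$ is $\Theta(H^{(1-\gamma)/(2-\gamma)})$. More generally, the ratio grows polynomially whenever $\alpha\ne\gamma$ and is $\Theta((\log H)^{1-\gamma})$ when $\alpha=\gamma$. We determine its order for every $\alpha\ge1$. For Tversky and Kahneman's estimated parameters, we place the exponent between $0.206$ and $0.213$. A window of $L$ past transitions only replaces $H$ by $H/L$.

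## 1 Introduction

In classical reinforcement learning (RL), an agent can forget its past at no cost. Some policy depending only on the current state and time maximizes the expected return. The same holds for the expected exponential utility of the return (Howard and Matheson, 1972).

Cumulative Prospect Theory (Tversky and Kahneman, 1992) also distorts probabilities, and this breaks the classical picture. Lepel and Barakat (2026), who develop policy gradient methods for CPT, exhibit an instance with exponential utility in which Markovian policies attain about $0.616$, while a history-dependent policy attains about $0.625$. They show that tracking the accumulated reward restores optimality. Their simulations nevertheless perform well with Markovian policies or short input windows.

This leaves open whether the loss is always modest. The answer limits every algorithm that trains such policies, even one that finds a global optimum in its class.

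**Contributions.** We study the worst-case ratio between the history-dependent and Markovian optima for fixed preferences.

**(i) A tight polynomial separation.** For linear or exponential utility and Tversky–Kahneman weighting with parameter $\gamma<1$, the ratio is $\Theta(H^{(1-\gamma)/(2-\gamma)})$. We obtain matching bounds for every utility exponent $\alpha\ge1$.

**(ii) A dichotomy.** The ratio grows polynomially unless $\alpha=\gamma$, where we determine its logarithmic order. For $\alpha<1$ with $\alpha\ne\gamma$, our upper and lower exponents do not match.

**(iii) Finite windows.** The same bounds hold, with $H/L$ in place of $H$, for policies that see the last $L$ transitions.

**(iv) A lower-bound technique.** We show that probability weighting can force a good policy to reproduce a prescribed occupancy measure. For a Markovian policy, that measure determines the entire law of the trajectory.

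**Closest related work.** Our starting point is Proposition 2 of Lepel and Barakat (2026), described above. Poiani et al. (2026) prove a constant multiplicative gap for the related max@$k$ objective, where a policy may also use earlier rollouts. We know of no earlier result determining how the gap grows with the horizon for a fixed CPT objective. Section 6 discusses other work and credits the classical tools we use.

## 2 From Suboptimality to a Worst-Case Ratio

### 2.1 MDPs, CPT and Notation

**Markov decision process.** An MDP has finite state and action spaces, an initial distribution and a horizon $H$. Available actions, transitions and rewards may depend on the state and time. Rewards $r_t\ge0$ are deterministic given $(t,s_t,a_t)$. The return is $R=\sum_{t=0}^{H-1}r_t$, written $R^\pi$ under policy $\pi$.

**Policy classes.** The class $\Pi_{NM}$ contains all randomized history-dependent policies. The class $\Pi_M$ contains the randomized, possibly non-stationary, Markovian policies.

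The *Markovian projection* of $\pi$ is $\bar\pi_t(a\mid s)=\mathbb P^\pi(a_t=a\mid s_t=s)$, defined arbitrarily at states of probability zero. For each $t$, the triple $(s_t,a_t,s_{t+1})$ has the same law under $\pi$ and $\bar\pi$ (Derman and Strauch, 1966; Puterman, 1994, Theorem 5.5.1).

**CPT value.** With reference point zero, the value of $X\ge0$ is
$$
\mathbb C(X)=\int_0^\infty w\big(\mathbb P(u(X)>z)\big)\,dz .
$$
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $u$ and $w$.

**Assumption 1.** The functions $u,w$ are nondecreasing and satisfy $u(x)\asymp x^\alpha$ and $w(p)\asymp p^\gamma$ on $[0,1]$, where $\alpha>0$ and $0<\gamma<1$.

The Tversky–Kahneman weight $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ has this order. Increasing linear and exponential utilities with $u(0)=0$ have $\alpha=1$.

### 2.2 Problem Formulation

The *price of Markovian policies* is
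$$
\Gamma(H)=\sup_{\mathcal M}\frac{\sup_{\pi\in\Pi_{NM}}\mathbb C(R^\pi)}{\sup_{\sigma\in\Pi_M}\mathbb C(R^\sigma)} ,
$$
where $\mathcal M$ ranges over MDPs with horizon $H$, returns in $[0,1]$ and a positive optimum. Adding idle steps shows that $\Gamma$ is nondecreasing.

Under Assumption 1, every $X\in[0,1]$ satisfies
$$
\mathbb C(X)\asymp F(X):=\int_0^\infty\mathbb P(X>z)^\gamma\,d(z^\alpha).
$$
We therefore work with $F$. For an event $E$, let $X\mid E$ denote the conditional law. Then
$$
F(cX)=c^\alpha F(X),\qquad F(\mathbf 1_EX)=\mathbb P(E)^\gamma F(X\mid E), \tag{1}
$$
$$
F(\max_iX_i)\le\sum_iF(X_i), \tag{2}
$$
$$
F(X)\asymp\sum_{k\in\mathbb Z}2^{k\alpha}\,\mathbb P(2^k\le X<2^{k+1})^\gamma . \tag{3}
$$
Inequality (2) uses the union bound and subadditivity of $p^\gamma$. The upper bound in (3) follows from (2), and the lower bound from integrating over each $[2^{k-1},2^k)$. By (1), rescaling rewards preserves ratios of $F$, so we may drop the normalization $R\le1$.

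**Scope of this work.** We consider gains because ratios lose their meaning when values can change sign. Our lower-bound instances remain valid CPT problems for any choice of loss utility and loss weight.

## 3 The Price of Markovian Policies

**Theorem 2 (Price of Markovian policies).** Let Assumption 1 hold and put $\delta=|\alpha-\gamma|$. For $H\ge2$:

- **(a)** If $\alpha\ge1$, then $\Gamma(H)\asymp H^{\delta/(1+\delta)}$.
- **(b)** If $\gamma<\alpha<1$, then $H^{\alpha\delta/(\alpha+\delta)}\lesssim\Gamma(H)\lesssim H^{\delta/(1+\delta)}$.
- **(c)** If $\alpha=\gamma$, then $\Gamma(H)\asymp(\log H)^{1-\gamma}$.
- **(d)** If $\alpha<\gamma$, then $H^{\delta/4}\lesssim\Gamma(H)\lesssim H^{\delta/2}$.

The theorem follows from Sections 4 and 5; see Appendix A. We comment on its content.

- With linear or exponential utility and the estimate $\gamma=0.61$ of Tversky and Kahneman (1992), the exponent is $0.2805\ldots$. Without weighting, the ratio is exactly one.
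- With their full gain parameters $(\alpha,\gamma)=(0.88,0.61)$, the exponents in (b) are $0.2066\ldots$ and $0.2125\ldots$.
- The upper bounds do not depend on the numbers of states and actions.
- For $\alpha\ne\gamma$, the policies witnessing the lower bounds use one bit of memory.

Let $\Gamma_L(H)$ be the same ratio with $\Pi_M$ replaced by the policies that see the time and the last $L$ transitions, including their states, actions and rewards.

**Corollary 3 (Finite windows).** For $2\le L\le H/4$, all bounds in Theorem 2 hold for $\Gamma_L(H)$ with $H$ replaced by $H/L$. In particular, a constant-factor guarantee requires a window proportional to the horizon.

## 4 Lower Bounds

### 4.1 Separating Reward Scales

A *leveled MDP* has rewards in $\{0,1\}$ and assigns a nonnegative integer level to each time–state pair. Levels never decrease along a trajectory. Level $\ell$ has a weight $b_\ell>0$, and $Q_\ell$ denotes the total reward collected there. The objective is
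$$
J(\pi)=\sum_\ell b_\ell F(Q_\ell^\pi).
$$
A single CPT objective can encode this sum.

**Lemma 4 (Separation of scales).** Every leveled MDP can be converted into an MDP with the same horizon and one additional absorbing state such that $F(R^\pi)\asymp J(\pi)$ for all policies. The correspondence preserves Markovian policies and Markovian projections.

This already gives a polynomial gap in a very small model.

**Proposition 5 (Two states suffice).** If $\alpha=1$, there are MDPs with two states, two actions and time-dependent parameters whose ratio is $\gtrsim H^{(1-\gamma)/2}$.

In that example, a good policy selects one time interval at random and collects rewards throughout it. A Markovian policy cannot remember which interval it selected. Obtaining the optimal exponent requires a further idea.

### 4.2 Forcing an Occupancy Measure

A *module* is a leveled MDP with even horizon $n$, together with a reference policy $\pi^\star$. Let $J^\star$ be the value of $\pi^\star$ when only the first $n/2$ rewards are counted.

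Let $\mu^\pi$ be the law of $(T,s_T,a_T)$, where $T$ is independent and uniform on $\{0,\dots,n-1\}$. Write $\mu^\star=\mu^{\pi^\star}$ and define
$$
D(\sigma)=1-\sum_o\mu^\sigma(o)^\gamma\mu^\star(o)^{1-\gamma}\in[0,1].
$$
This quantity measures the deviation of $\sigma$ from the reference occupancy measure.

**Lemma 6 (Forcing lemma).** Suppose that $A>0$, $B\ge0$, $\beta\in(0,1]$, and every Markovian policy of a module satisfies
$$
J(\sigma)\le A+B\,D(\sigma)^\beta .
$$
Then, for every integer $N\ge1$,
$$
\Gamma(Nn)\gtrsim\frac{J^\star}{A+BN^{-\beta}} .
$$

The construction stops the module at a random step. It then enters a new copy indexed by the time, state and action at that step, and repeats this to depth $N$. Each copy has its own reward scales. Because $p^\gamma$ is strictly concave, a deviation $D$ costs a fraction $D$ of the best continuation value.

### 4.3 Two Hard Modules

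In both modules we retain only the finitely many reachable states.

**The line.** States are sites $k\ge1$, and site $k$ has level $k$ and weight $1/n$. The initial site is uniform on $\{1,\dots,2n\}$. Action *move* leads from $k$ to $k+1$. Action *stay* remains at $k$ and pays one if $k\in K=\{n+1,\dots,2n\}$. All other rewards are zero.

The reference policy draws its action sequence independently of the initial site:

- If $\alpha>\gamma$, a fair coin decides whether it always stays or always moves.
- If $\alpha=\gamma$, take $n=2^{I+2}$ and draw $i$ uniformly from $\{1,\dots,I\}$. Alternate blocks of $2^i$ stays and $2^i$ moves, with a fair coin choosing the first block.

**Proposition 7 (The line module).** If $\alpha>\gamma$ and $\beta=\min\{\alpha,1\}$, then
$$
J^\star\asymp n^\delta,\qquad J(\sigma)\lesssim1+n^\delta D(\sigma)^\beta\quad(\sigma\in\Pi_M).
$$
If $\alpha=\gamma$, then
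$$
J^\star\asymp(\log n)^{1-\gamma},\qquad J(\sigma)\lesssim1+(\log n)D(\sigma)^\gamma\quad(\sigma\in\Pi_M).
$$

A Markovian policy with the reference occupancy tosses a fresh fair coin at every step in $K$. It therefore rarely accumulates much reward at one site.

**The comb.** For $\alpha<\gamma$, take $n=2m^2$. States are pairs $(k,j)$ with tooth $k\ge1$ and height $1\le j\le m$. Tooth $k$ has level $k$ and weight $1/m$. The initial state is uniform on the first $2m$ teeth.

Action *up* leads to $(k,\min\{j+1,m\})$. Action *down* leads to $(k,j-1)$ if $j>1$, and to $(k+1,1)$ otherwise. The only nonzero reward is one for playing *up* at $(k,m)$ with $k\in K=\{m+1,\dots,2m\}$.

Consider the tour that plays *up* at heights $1,\dots,m$, plays *down* at heights $m,\dots,1$, and continues in the next tooth. It uses each state–action pair once. The reference policy chooses its first action uniformly and then follows this tour.

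**Proposition 8 (The comb module).** If $\alpha<\gamma$, then
$$
J^\star=4^{-\gamma},\qquad J(\sigma)\lesssim m^{-\delta}\big(1+m^\gamma D(\sigma)^{\gamma/2}\big)\quad(\sigma\in\Pi_M).
$$

Here a Markovian policy with the reference occupancy performs a symmetric random walk in each rewarded tooth, and rarely reaches its top.

## 5 Upper Bounds

Given $\pi$ and $0\le t\le H$, let $\sigma_t$ follow $\bar\pi$ before time $t$. From time $t$ onward, let it follow a Markovian policy maximizing the expected remaining reward. Each $\sigma_t$ is Markovian, and $\sigma_H=\bar\pi$.

**Proposition 9 (Markovian approximation).** For every MDP with nonnegative rewards, $H\ge2$ and $\pi\in\Pi_{NM}$:

- **(a)** If $\alpha>\gamma$, then $F(R^\pi)\lesssim H^{\delta/(1+\delta)}\max_tF(R^{\sigma_t})$.
- **(b)** If $\alpha=\gamma$, then $F(R^\pi)\lesssim(\log H)^{1-\gamma}F(R^{\bar\pi})$.
- **(c)** If $\alpha<\gamma$, then $F(R^\pi)\lesssim H^{\delta/2}F(R^{\bar\pi})$.

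For (a), divide time into blocks of length $n$. The projection recovers rewards concentrated within a block up to a factor $n^\delta$. Rewards spread across blocks are controlled by the risk-neutral values at the $\lceil H/n\rceil$ block boundaries. Balancing these two losses gives the exponent.

**Remark 10 (The projection alone).** The worst-case value of $F(R^\pi)/F(R^{\bar\pi})$ has order $H^\delta$, $(\log H)^{1-\gamma}$ and $H^{\delta/2}$ in the three respective cases. For the lower bounds, use $D(\overline{\pi^\star})=0$ in Propositions 7 and 8 and apply Lemma 4. The first upper bound is (9) below with a single block, and the other two are in Proposition 9.

## 6 Related Work

Prashanth et al. (2016) introduced CPT objectives in RL, and Lepel and Barakat (2026) developed first-order methods for them. Reward augmentation is a standard remedy for history dependence under static risk criteria (Bäuerle and Ott, 2011; Bäuerle and Rieder, 2014). Examples where Markovian policies fail are known for mean–variance optimization (Mannor and Tsitsiklis, 2011) and optimized certainty equivalents (Wang et al., 2025). In contrast, Brihaye et al. (2025) show that memoryless randomized policies suffice for CPT with a terminal payoff.

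Our ratio is analogous to the adaptivity gap of Dean et al. (2008). The boundary $\alpha=\gamma$ also appears in the St. Petersburg paradox for CPT (Blavatskyy, 2005).

Several ingredients are classical. Lemma 6 builds on the multiplicativity of Hellinger-type integrals (Kakutani, 1948). Proposition 8 exploits the trapping of random walks in a comb. The first step for Proposition 9(a) is the Garsia–Neveu argument (Garsia, 1973), and Lemma 11 is a Hardy-type inequality for Lorentz spaces. We prove the versions needed here.

## 7 Conclusion

Probability weighting alone can make Markovian policies polynomially suboptimal. We determined the worst-case order for $\alpha\ge1$ and for $\alpha=\gamma$, and proved polynomial growth in all remaining cases.

The exact exponents in Theorem 2(b) and (d) remain open. Our instances also use exponentially small probabilities and widely separated reward scales, and the forcing construction has a large state space. They rule out a general constant-factor guarantee, but are compatible with good performance of Markovian policies on moderately scaled problems.

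## References

- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.
- N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 2014.
- P. Blavatskyy. Back to the St. Petersburg paradox? *Management Science*, 2005.
- T. Brihaye, K. Chatterjee, S. Mohr and M. Weininger. Risk-aware Markov decision processes using cumulative prospect theory. arXiv:2505.09514, 2025.
- B. Dean, M. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research*, 2008.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
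- S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.
- O. Lepel and A. Barakat. Policy gradients for cumulative prospect theory in reinforcement learning. *TMLR*, 2026. arXiv:2410.02605.
- S. Mannor and J. Tsitsiklis. Mean-variance optimization in Markov decision processes. *ICML*, 2011.
- R. Poiani, M. Bernasconi and A. Celli. Theoretical foundations of max@$k$ reinforcement learning. arXiv:2607.17823, 2026.
- L. A. Prashanth, C. Jie, M. Fu, S. Marcus and C. Szepesvári. Cumulative prospect theory meets reinforcement learning: prediction and control. *ICML*, 2016.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 1992.
- K. Wang, D. Liang, N. Kallus and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. *ICML*, 2025. arXiv:2403.06323.

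## A Proofs for Section 3

### A.1 Proof of Theorem 2

Proposition 9 gives the upper bounds. Since $\Gamma\ge1$, it suffices to prove the lower bounds for large $H$. We apply Lemma 6 and monotonicity of $\Gamma$.

If $\alpha>\gamma$, Proposition 7 gives $\Gamma(Nn)\gtrsim\min\{n^\delta,N^\beta\}$. Choose an even $n\asymp H^{\beta/(\beta+\delta)}$ and $N=\lfloor H/n\rfloor$. Both terms have order $H^{\beta\delta/(\beta+\delta)}$, proving (a) and (b).

If $\alpha=\gamma$, take $N=n$ to be the largest power of two not exceeding $\sqrt H$. Since $n^{-\gamma}\log n\lesssim1$, Proposition 7 gives (c).

If $\alpha<\gamma$, take $N=m^2$ with the module of Proposition 8. Then $\Gamma(2m^4)\gtrsim m^\delta$, proving (d). ∎

### A.2 Proof of Corollary 3

Put $b=\lfloor L/2\rfloor$. It suffices to prove
$$
\Gamma(\lfloor H/(L+1)\rfloor)\le\Gamma_L(H)\le\Gamma(\lceil H/b\rceil+1).
$$

For the first inequality, insert $L$ idle steps after each transition. Each has one available action, no reward and no change of state. At a decision time, the window reveals only the current state.

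For the second, group steps into blocks of length at most $b$. Define a new MDP whose state is the preceding block, including its final state; initially it is $s_0$. An action is a deterministic history-dependent rule for the next block. Each block's reward is paid in the following step, using one extra step at the end.

Randomizing over deterministic rules is equivalent to drawing each action from its conditional law given the history. The two MDPs therefore have the same attainable return laws. A Markovian policy of the new MDP uses only the preceding and current blocks, hence at most $2b\le L$ transitions. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Set $\lambda_\ell=(b_\ell\varepsilon^{-\gamma\ell})^{1/\alpha}$. Choose $\varepsilon\in(0,1)$ so small that the values $\lambda_\ell$ at successive levels increase by a factor of at least $2H$.

Multiply rewards at level $\ell$ by $\lambda_\ell$. A transition from level $\ell$ to $\ell'$ now succeeds with probability $\varepsilon^{\ell'-\ell}$ and otherwise leads to a rewardless absorbing state. Treat the initial draw as a transition from level zero.

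Policies of the two MDPs correspond until absorption. Equivalently, draw an independent $G$ with $\mathbb P(G\ge\ell)=\varepsilon^\ell$ and stop the original process when its level exceeds $G$. Survival depends only on $G$ and the current level, so Markovian projections are preserved. Moreover,
$$
R=\sum_\ell X_\ell,\qquad X_\ell=\lambda_\ell Q_\ell\mathbf 1\{G\ge\ell\},\qquad F(X_\ell)=b_\ell F(Q_\ell).
$$

If $\ell$ is the highest level with $X_\ell>0$, lower levels contribute at most $\lambda_\ell/2$ in total. Thus $R\le2\max_\ell X_\ell$, and (2) gives $F(R)\le2^\alpha J$.

Conversely, the intervals $[\lambda_\ell/2,H\lambda_\ell)$ are disjoint. The tail of $X_\ell$ is constant on $[0,\lambda_\ell)$ and vanishes from $H\lambda_\ell$ onward. Hence
$$
F(R)\ge\sum_\ell\int_{\lambda_\ell/2}^{H\lambda_\ell}\mathbb P(X_\ell>z)^\gamma\,d(z^\alpha)\ge(1-2^{-\alpha})J.\qquad∎
$$

### B.2 Proof of Proposition 5

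Use $n=\lfloor\sqrt H\rfloor$ stages of $n$ steps. Stage $i$ has level $i$ and weight one. There is a live state, where the process starts, and a rewardless absorbing state. Action *collect* pays one and causes absorption with probability $1/n$. The other action does nothing.

Choose one stage uniformly and collect throughout it. Then $\mathbb P(Q_i=n)\ge1/(en)$ for every $i$, so $J\gtrsim n^{2-\gamma}$.

For a Markovian policy, let $B_i\le n$ be the sum of its collection probabilities in stage $i$, and put $S_i=\sum_{j<i}B_j$. It reaches stage $i$ alive with probability at most $e^{-S_i/n}$. Conditional on this event, $Q_i$ is dominated by a sum of independent Bernoulli variables with total mean $B_i$. Its conditional tail is thus at most $\min\{1,e^{B_i}2^{-z}\}$. Consequently,
$$
J\lesssim\sum_i(1+B_i)e^{-\gamma S_i/n}\le n+e^\gamma\int_0^\infty e^{-\gamma s/n}\,ds\lesssim n.
$$
Apply Lemma 4 and merge the two absorbing states. ∎

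### B.3 Proof of Lemma 6

**Construction.** Take a copy of the module for every word $v=(o_1,\dots,o_j)$ of length $j<N$ over the support of $\mu^\star$. Put $\mu^\star(v)=\prod_i\mu^\star(o_i)$. Multiply the level weights in copy $v$ by $\mu^\star(v)^{1-\gamma}$.

Start in the copy of the empty word. After collecting the reward at local step $t$, stop the copy with probability $1/(n-t)$. The stopping step is thus uniform and independent of the module's trajectory.

If copy $v$ stops at $o=(t,s,a)$, enter copy $vo$ according to its initial distribution. If that copy does not exist, enter a rewardless terminal state. Give the copies disjoint ranges of levels, ordered by word length, and give the terminal state the highest level. This defines a leveled MDP of horizon $Nn$.

**A history-dependent policy.** Run $\pi^\star$ afresh in each copy. Copy $v$ is reached with probability $\mu^\star(v)$, and it lasts at least $n/2$ steps with probability at least $1/2$. By (1), its contribution is at least
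$$
\mu^\star(v)^{1-\gamma}\big(\mu^\star(v)/2\big)^\gamma J^\star=2^{-\gamma}\mu^\star(v)J^\star .
$$
The probabilities $\mu^\star(v)$ sum to one at each depth. The total value is therefore at least $2^{-\gamma}NJ^\star$.

**Markovian policies.** The word $v$ determines the entry time of its copy. A Markovian policy thus induces a Markovian module policy $\sigma_v$ in each copy.

Let $W_v$ be the value of the subtree at $v$, conditional on entering it, with the common weight $\mu^\star(v)^{1-\gamma}$ removed. Set $W_v=0$ for absent copies. Early stopping only decreases rewards, so (1) gives
$$
W_v\le J(\sigma_v)+\sum_o\mu^{\sigma_v}(o)^\gamma\mu^\star(o)^{1-\gamma}W_{vo}. \tag{4}
$$
The coefficients in this sum total $1-D(\sigma_v)$.

Considering $D\le1/N$ and $D>1/N$ separately shows that $D^\beta\le N^{-\beta}+N^{1-\beta}D$. Hence $J(\sigma_v)\le A'+B'D(\sigma_v)$, where
$$
A'=A+BN^{-\beta},\qquad B'=BN^{1-\beta}.
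$$
We claim that a subtree with $j$ layers has $W_v\le jA'+B'$. This holds for $j=0$. With $D=D(\sigma_v)$, the inductive step follows from (4):
$$
W_v\le A'+B'D+(1-D)\big((j-1)A'+B'\big)\le jA'+B'.
$$
Every Markovian policy therefore has value at most $N(A+2BN^{-\beta})$. Lemma 4 completes the proof. ∎

### B.4 Proof of Proposition 7

Let $\psi(y)=1-\gamma+\gamma y-y^\gamma$. Expanding the sum gives
$$
D(\sigma)=\sum_{\mu^\star(o)>0}\mu^\star(o)\,\psi\!\left(\frac{\mu^\sigma(o)}{\mu^\star(o)}\right)+\gamma\sum_{\mu^\star(o)=0}\mu^\sigma(o). \tag{5}
$$
We also have
$$
\psi(y)\gtrsim(\sqrt y-1)^2\qquad(y\ge0). \tag{6}
$$
Indeed, the quotient is positive and continuous away from $y=1$, and has positive limits at one and infinity.

**The reference policy.** Its action sequence is independent of the initial site, each action is uniform, and fewer than $n$ moves precede any decision. Thus
$$
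\mathbb P^{\pi^\star}(s_t=k,a_t=a)=\frac1{4n}\qquad(k\in K,\ t<n).
$$

Count only the first $n/2$ rewards. If $\alpha>\gamma$, then $Q_k=n/2$ with probability $1/(4n)$, and otherwise $Q_k=0$. This gives $J^\star\asymp n^\delta$.

If $\alpha=\gamma$, condition on the action sequence. It contains $n/2^{i+2}$ blocks of stays, at distinct sites. Each is at $k$ with probability $1/(2n)$. Thus $\mathbb P(Q_k=2^i)=1/(8I2^i)$, and (3) gives $J^\star\asymp I^{1-\gamma}$.

**Markovian policies.** Fix $\sigma\in\Pi_M$ and $k\in K$. Define
$$
f_t=4n\,\mathbb P^\sigma(s_t=k,a_t=\text{stay}),\qquad g_t=4n\,\mathbb P^\sigma(s_t=k,a_t=\text{move}),
$$
and $d_k=\frac1n\sum_t(\psi(f_t)+\psi(g_t))$. By (5),
$$
\frac1n\sum_{k\in K}d_k\le4D(\sigma). \tag{7}
$$

Call $t$ *good* if $f_t,g_t\in[1/2,2]$, and *bad* otherwise. Write $Q_k=Q'+Q''$ for the rewards collected at good and bad times.

At a good time, the agent at $k$ stays with probability $f_t/(f_t+g_t)\le4/5$, whatever its history. This is where the Markov property is used. After moving, it never returns to $k$. Hence $\mathbb P(Q'\ge j)\le(4/5)^j$ and $F(Q')\lesssim1$.

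At a bad time, (6) gives $1+f_t\lesssim\psi(f_t)+\psi(g_t)$. Summing bounds both the number of bad times and their expected reward:
$$
Q''\le M\lesssim n\min\{1,d_k\},\qquad\mathbb EQ''\lesssim d_k,
$$
where $M$ is the number of bad times.

If $\alpha>\gamma$, Markov's inequality yields
$$
F(Q'')\le\int_0^M(\mathbb EQ''/z)^\gamma\,d(z^\alpha)\lesssim n^\delta d_k^\gamma\min\{1,d_k\}^\delta\le n^\delta d_k^\beta ,
$$
using $\gamma\le\beta\le\alpha$.

If $\alpha=\gamma$, use $\mathbb P(Q''>z)\le\mathbb EQ''/\max\{1,z\}$, which holds because $Q''$ is integer-valued. This gives $F(Q'')\lesssim d_k^\gamma\log n$.

Finally, (1) and (2) give $F(Q_k)\le2^\alpha(F(Q')+F(Q''))$. Average over $K$ and apply Jensen's inequality and (7). ∎

### B.5 Proof of Proposition 8

**The reference policy.** Number the state–action pairs along the tour. The initial index is uniform on $\{1,\dots,4m^2\}$ and increases by one per step. The teeth in $K$ have indices in $(2m^2,4m^2]$. Each of their pairs therefore has probability $1/(4m^2)$ at every time $t<2m^2$.

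A rewarded pair is used at most once, and is used during the first $m^2$ steps with probability $1/4$. Thus $J^\star=4^{-\gamma}$.

**Markovian policies.** Fix $\sigma\in\Pi_M$ and $k\in K$. Put
$$
y_{t,j,a}=4m^2\,\mathbb P^\sigma(s_t=(k,j),a_t=a),\qquad e_k=\frac1{4m^3}\sum_{t,j,a}|y_{t,j,a}-1|.
$$
By (5) and (6), $D(\sigma)\gtrsim\sum_o(\sqrt{\mu^\sigma(o)}-\sqrt{\mu^\star(o)})^2$. Cauchy–Schwarz then gives
$$
\frac1m\sum_{k\in K}e_k\le2\|\mu^\sigma-\mu^\star\|_1\lesssim\sqrt{D(\sigma)}. \tag{8}
$$

Define $h(k,j)=j/m$. Set $h=1/m$ on earlier teeth and $h=0$ on later teeth. Then $\mathbb Eh(s_0)\le2/m$, and transitions starting outside tooth $k$ leave $h$ unchanged.

Because $\sigma$ is Markovian, the conditional drift of $h$ depends only on time and state. At $(t,(k,j))$, its positive part times the probability of that state is at most
$$
\frac{|y_{t,j,\mathrm{up}}-y_{t,j,\mathrm{down}}|}{4m^3}.
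$$
These quantities sum to at most $e_k$. Stopping at the first visit to $(k,m)$, where $h=1$, gives
$$
\mathbb P(Q_k\ge1)\le2/m+e_k .
$$
Also,
$$
\mathbb EQ_k=\frac1{4m^2}\sum_ty_{t,m,\mathrm{up}}\le\frac12+me_k .
$$
Together these imply $\mathbb P(Q_k>z)\le(2+me_k)\min\{1/m,1/z\}$. Since $\alpha<\gamma$, integration gives $F(Q_k)\lesssim m^{-\delta}(2+me_k)^\gamma$. Average over $K$ and apply Jensen's inequality and (8). ∎

## C Proofs for Section 5

We first relate $F$ to ordinary expectations.

**Lemma 11.** Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(0)=0$, $\varphi(1)=1$ and $I_\varphi=\int_0^\infty\varphi(1/z)^\gamma d(z^\alpha)<\infty$. Then
$$
F(X)\le\int_0^\infty\big(\mathbb E\varphi(X/z)\big)^\gamma d(z^\alpha)\lesssim I_\varphi F(X).
$$

*Proof.* The first inequality follows from $\varphi(X/z)\ge\mathbf 1\{X>z\}$. For the second, use
$$
\big(\mathbb E\varphi(X/z)\big)^\gamma\le\sum_k\varphi(2^{k+1}/z)^\gamma\,\mathbb P(2^k\le X<2^{k+1})^\gamma,
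$$
integrate, and apply (3). ∎

### C.1 Proof of Proposition 9(a)

Put $q=2\alpha/\gamma$. Let $\varphi(x)=x^q$ for $x\le1$ and $\varphi(x)=1+q(x-1)$ otherwise. This function is convex and differentiable, with $\varphi'(0)=0$ and $x\varphi'(x)\le q\varphi(x)$. Lemma 11 applies because $\gamma<\alpha<q\gamma$.

Divide the steps into $N=\lceil H/n\rceil$ blocks of length at most $n$, ending at times $t_1<\dots<t_N=H$. Let $R_j$ be the reward in block $j$, and put $S_j=\sum_{i\le j}R_i$. Let $V_j$ be the optimal expected remaining reward from $(t_j,s_{t_j})$, and set $Y=\max_j(R_j+V_j)$.

Convexity and summation by parts give
$$
\varphi(R)\le\sum_j\varphi'(S_j)R_j=\sum_j\big(\varphi'(S_j)-\varphi'(S_{j-1})\big)(R-S_{j-1}).
$$
The $j$th coefficient is nonnegative and known at time $t_j$. Given the history through $s_{t_j}$, the conditional expectation of $R-S_{j-1}$ is at most $R_j+V_j$. Therefore
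$$
\mathbb E^\pi\varphi(R)\le\mathbb E^\pi[\varphi'(R)Y].
$$
Considering whether $R\ge2qY$ shows that $\varphi'(R)Y\le\frac12\varphi(R)+\frac12\varphi(2qY)$. It follows that
$$
\mathbb E^\pi\varphi(R)\le\mathbb E^\pi\varphi(2qY)\le\sum_j\mathbb E^\pi\varphi(4qR_j)+\sum_j\mathbb E^\pi\varphi(4qV_j).
$$

For the first sum, use convexity, equality of the one-step marginals, and superadditivity of $\varphi$:
$$
\sum_j\mathbb E^\pi\varphi(4qR_j)\le\frac1n\sum_t\mathbb E^{\bar\pi}\varphi(4qnr_t)\le\frac1n\mathbb E^{\bar\pi}\varphi(4qnR).
$$
For the second, $s_{t_j}$ has the same law under $\pi$ and $\sigma_{t_j}$. Under the latter policy, $\mathbb E[R\mid s_{t_j}]\ge V_j$. Jensen's inequality gives
$$
\mathbb E^\pi\varphi(4qV_j)\le\mathbb E^{\sigma_{t_j}}\varphi(4qR).
$$

Apply these inequalities with all rewards divided by $z$, keeping the same policies. Raise to the power $\gamma$, use subadditivity, and integrate against $d(z^\alpha)$. Lemma 11 and (1) yield
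$$
F(R^\pi)\lesssim n^{\alpha-\gamma}F(R^{\bar\pi})+\sum_{j=1}^NF(R^{\sigma_{t_j}}). \tag{9}
$$
Take $n=\lceil H^{1/(1+\delta)}\rceil$. ∎

### C.2 Proof of Proposition 9(b)

Let $\Lambda\in[2H,4H)$ be a power of two, and put $I_j=[\Lambda^j,\Lambda^{j+1})$ for $j\in\mathbb Z$. For any policy define
$$
c_j=\mathbb E[R\mathbf 1\{R\in I_j\}],\qquad d_j=\sum_t\mathbb E[r_t\mathbf 1\{r_t\in I_j\}].
$$

When $R\in I_j$, rewards smaller than $\Lambda^{j-1}$ total at most $R/2$. Hence $c_j\le2(d_{j-1}+d_j)$.

Conversely, rewards in $I_j$ occur only when $R\ge\Lambda^j$, and total at most $\min\{R,H\Lambda^{j+1}\}$. Thus
$$
d_j\le\sum_{i\ge j}\min\{1,H\Lambda^{j+1-i}\}c_i\le\sum_{i\ge j}2^{j+1-i}c_i .
$$
Taking powers and summing gives $\sum_jc_j^\gamma\asymp\sum_jd_j^\gamma$.

Put $x_k=\mathbb E[R\mathbf 1\{2^k\le R<2^{k+1}\}]$. Since $\alpha=\gamma$, (3) gives $F(R)\asymp\sum_kx_k^\gamma$. Each $c_j$ is the sum of $\log_2\Lambda$ consecutive terms $x_k$. Subadditivity and Hölder's inequality therefore imply
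$$
\sum_jd_j^\gamma\lesssim F(R)\lesssim(\log H)^{1-\gamma}\sum_jd_j^\gamma .
$$
The numbers $d_j$ are the same under $\pi$ and $\bar\pi$, which proves the claim. ∎

### C.3 Proof of Proposition 9(c)

Define
$$
v_t(s)=\mathbb E^{\bar\pi}\big[1-e^{-\sum_{i\ge t}r_i}\,\big|\,s_t=s\big],
$$
and abbreviate $v_t=v_t(s_t)$. Then $v_H=0$ and $p:=\mathbb Ev_0\le\mathbb E^{\bar\pi}\min\{R,1\}$.

Under $\bar\pi$, the Markov property gives
$$
v_t-\mathbb E[v_{t+1}\mid s_t]=\mathbb E[(1-e^{-r_t})(1-v_{t+1})\mid s_t]\ge0.
$$
Consequently, $\mathbb Ev_t\le p$ and
$$
\sum_t\mathbb E[(1-e^{-r_t})(1-v_{t+1})]=p. \tag{10}
$$
Since $0\le v_t\le1$, the same drift inequality gives
$$
\mathbb E(v_{t+1}-v_t)^2\le\mathbb Ev_{t+1}^2-\mathbb Ev_t^2+2(\mathbb Ev_t-\mathbb Ev_{t+1}).
$$
The sum over $t$ is at most $2p$. Also, $\sum_t\mathbb E(v_t+v_{t+1})^2\le4Hp$. By Cauchy–Schwarz,
$$
\sum_t\mathbb E|v_{t+1}^2-v_t^2|\le\sqrt{8H}\,p. \tag{11}
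$$

Every trajectory satisfies
$$
\min\{R,H^{-1/2}\}\le4\sum_t(1-e^{-r_t})(1-v_{t+1})+\frac4{\sqrt H}\sum_t|v_{t+1}^2-v_t^2|.
$$
Indeed, if all $v_t\le1/2$, the first term is at least $\sum_t\min\{r_t,1\}$. Otherwise, the second is at least $H^{-1/2}$ because $v_H=0$.

Each summand on the right depends on a single transition, so its expectation is the same under $\pi$ and $\bar\pi$. Equations (10) and (11) give $\mathbb E^\pi\min\{R,H^{-1/2}\}\le16p$. Dividing all rewards by $z$ and applying Markov's inequality, we obtain
$$
\mathbb P^\pi(\sqrt H\,R>z)\le16\sqrt H\;\mathbb E^{\bar\pi}\min\{R/z,1\}.
$$
Because $\alpha<\gamma$, Lemma 11 applies to $\varphi(x)=\min\{x,1\}$. Raising to the power $\gamma$ and integrating gives
$$
H^{\alpha/2}F(R^\pi)\lesssim H^{\gamma/2}F(R^{\bar\pi}).\qquad∎
$$
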